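# Generic Identifiability from Stationary Covariance in Linear SDEs with Arbitrary Reciprocal Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift matrix of a linear stochastic differential equation with a known graph is determined by the stationary covariance when the graph has no directed 2-cycles. Garcez Vicente and Salehkaleybar recently proved generic identifiability when the 2-cycles are vertex-disjoint and each has its own witness node. We give a necessary and sufficient condition for every directed graph. The rank that decides identifiability is the same on the model as at a symmetric matrix with a free indeterminate for each pair of nodes with a common ancestor. We then derive graphical conditions that allow 2-cycles to overlap arbitrarily. In particular, a strongly connected graph on $d$ nodes is generically identifiable if its maximum in-degree and maximum out-degree, counting self-loops, sum to at most $d$. This fails for $d+2$.

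## 1 Introduction

Many dynamical systems can be measured only once, after they have reached equilibrium. If the dynamics follow a linear stochastic differential equation (SDE), such snapshots reveal the stationary covariance, while the direct causal effects are the entries of the drift matrix. The two are linked by the continuous Lyapunov equation (Fitch, 2019; Varando and Hansen, 2020). We ask for which graphs the covariance determines the drift.

For diagonal diffusion, Dettling et al. (2023) proved that the drift is globally identifiable exactly when the graph has no directed 2-cycles. Graphs with 2-cycles may still be generically identifiable. Theorem 1 of Garcez Vicente and Salehkaleybar (2026) guarantees this under two assumptions. First, the 2-cycles must be vertex-disjoint. Second, each must have its own witness, a node that lies on no 2-cycle and is adjacent to exactly one of its endpoints. This allows at most $d/3$ reciprocal pairs on $d$ nodes.

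The obstacle to a general result is that the known rank criterion must be checked at a solution of the Lyapunov equation. These solutions can form a thin set: their dimension is at most the number of edges, whereas the number of correlated pairs can be quadratic in $d$. We prove that the rank never drops on the whole of this set, so the Lyapunov equation can be removed from the criterion. Our contributions are as follows.

- For every directed graph, we characterize generic identifiability by the rank of a matrix that is read directly from the graph. The same ranks give the dimension of the model and the identifiable coefficients (Theorem 1).
- We prove a degree condition for generic identifiability that is within one of optimal (Theorem 2). It decides all connected regular graphs with an even number of nodes (Corollary 2).
- We give a node-deletion rule that contains the theorem of Garcez Vicente and Salehkaleybar as a special case (Theorem 3).
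- We determine the generic rank of every off-diagonal covariance block (Proposition 1). This is used for Theorem 1, and it also settles when root instruments have full rank.

## 2 Related Work

**Identifiability in Lyapunov models.** Dettling et al. (2023) gave the rank criterion in Lemma 1, a necessary edge count based on treks, and a computational classification for up to five nodes. They also observed that deleting an edge can destroy generic identifiability. Améndola et al. (2025) characterized model equivalence for acyclic graphs. Other work obtains identifiability from additional data, such as higher cumulants (Recke and Hansen, 2026) or interventions (Salehkaleybar, 2026).

Boege et al. (2025) proved that the conditional independences of a Lyapunov model are exactly those implied by the zeros of its covariance. Theorem 1 and Proposition 1 show that these zeros also govern identifiability and covariance ranks. Structural equation models behave differently, since their covariance ranks are limited by bottlenecks (Sullivant et al., 2010).

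**Sparse matrices and rigidity.** Lemma 4 describes a low-rank matrix through sparse row and column bases, an idea used by Golovnev et al. (2018). We combine it with the principal partition of a matroid (see Fujishige, 2009). Theorem 2 is analogous to minimum degree conditions for graph rigidity (Krivelevich et al., 2026), and Theorem 3 to vertex addition in that theory (Tay and Whiteley, 1985). Our proofs use no results on rigidity.

## 3 Preliminaries

### 3.1 Stochastic differential equations

Consider $dX(t)=MX(t)\,dt+D\,dW(t)$ on $V=\{1,\dots,d\}$, where $C=DD^\top$ is known, diagonal and positive definite. Let $\mathbb S$ be the space of real symmetric $d\times d$ matrices. For a square matrix $N$, define the operator
$$L_NX=NX+XN^\top$$
on $\mathbb S$. Its eigenvalues are the sums $\lambda_i+\lambda_j$, $i\le j$, of eigenvalues of $N$. If $M$ is stable, the stationary covariance is $\Sigma(M)=-L_M^{-1}C$.

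#### 3.1.1 Graphical Representation

The graph $G=(V,E)$ contains all self-loops, and **degrees count self-loops**. For $F\subseteq E$, let $\mathbb R^F$ be the space of matrices whose $(i,j)$ entry vanishes unless $j\to i\in F$. The drift lies in $\mathbb R^E$.

Each node belongs to its own ancestor set $\operatorname{An}(v)$ and descendant set $\operatorname{De}(v)$. Two nodes are joined by a trek exactly when they have a common ancestor. Put
$$T(v)=\{w:\operatorname{An}(v)\cap\operatorname{An}(w)\ne\emptyset\},\qquad \mathbb S_G=\{S\in\mathbb S: S_{vw}=0\text{ if }w\notin T(v)\}.$$
For $M\in\mathbb R^E$, the operator $L_M$ maps $\mathbb S_G$ into itself. Hence $\Sigma(M)\in\mathbb S_G$.

#### 3.1.2 Problem Formulation

The model is $\mathcal M_{G,C}=\{\Sigma(M):M\in\mathbb R^E\text{ stable}\}$. A property is *generic* if it holds outside a proper algebraic subset.

**Definition 1.** A function of $M$ is *generically identifiable* if, for generic stable $M$, it is constant on the fiber of stable matrices in $\mathbb R^E$ with covariance $\Sigma(M)$. The model, or the graph, is generically identifiable if $M$ is.

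**Kernel matrix and rank criterion.** By Lyapunov's theorem, the fiber of $M$ is the affine space
$$M+\{N\in\mathbb R^E:L_N\Sigma(M)=0\}.\tag{1}$$
For invertible $S\in\mathbb S$, the solutions of $L_NS=0$ are the matrices $N=SK$ with $K$ skew-symmetric. Let $H(S)_{E^c,\cdot}$ be the matrix of the linear map that sends $(K_{kl})_{k<l}$ to the entries of $SK$ at the non-edges.

**Lemma 1** (Dettling et al., 2023). *The model $\mathcal M_{G,C}$ is generically identifiable if and only if $H(\Sigma)_{E^c,\cdot}$ has rank $\binom d2$ for some $\Sigma\in\mathcal M_{G,C}$.*

For $F\subseteq E$, let $\operatorname{rk}_S(F)$ be the rank of the map $N\mapsto L_NS$ on $\mathbb R^F$. We call $F$ *dependent at $S$* if $\operatorname{rk}_S(F)<|F|$.

**Proofs.** The main text gives sketches. Complete proofs are in the Appendix.

## 4 Generic Identifiability under Full Observability

We first give the exact condition and then derive two graphical criteria from it.

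### 4.1 A Necessary and Sufficient Condition

Let $\mathbf S_G$ be the symmetric matrix with a separate indeterminate for each unordered pair of nodes with a common ancestor, including the diagonal pairs, and with zeros elsewhere. Define
$$r_G(F)=\max_{S\in\mathbb S_G}\operatorname{rk}_S(F),$$
which is the rank at $\mathbf S_G$. Neither object involves the drift or the diffusion.

**Theorem 1.** *Let $G$ be any directed graph with all self-loops. For generic stable $M\in\mathbb R^E$,*
$$\operatorname{rk}_{\Sigma(M)}(F)=r_G(F)\qquad\text{for every }F\subseteq E.$$
*Consequently:*

1. *The model is generically identifiable if and only if $r_G(E)=|E|$. Equivalently, $H(\mathbf S_G)_{E^c,\cdot}$ has rank $\binom d2$.*
2. *The model has dimension $r_G(E)$.*
3. *The coefficient of an edge $e$ is generically identifiable if and only if $r_G(E\setminus\{e\})=r_G(E)-1$.*

*Proof sketch.* Take a minimal edge set that supports a kernel vector $N=N(M)$. The same $N$ is a kernel vector at every $\Sigma(M)+X$ with $L_NX=0$. We show that such matrices fill an open subset of $\mathbb S_G$.

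A direction that they miss would give a complex number $t$ and a nonzero symmetric $Q$ with $(M+tN)^\top Q+Q(M+tN)=0$. The symmetry of the model under sign changes of the variables shows that $\det L_{M+tN}$ has only simple roots. This forces $Q$ to have rank at most two. Such a $Q$ produces null vectors of a covariance block, which Proposition 1 rules out. ∎

Each entry of $H(\mathbf S_G)_{E^c,\cdot}$ is zero or a signed indeterminate. To prove identifiability, we may now use any $S\in\mathbb S_G$, whether or not it belongs to the model. Two consequences are immediate.

**Corollary 1.** *(a) Deleting non-loop edges preserves generic identifiability, provided that no pair of nodes loses all its common ancestors.*

*(b) Suppose that some node is an ancestor of all nodes. If the model is not generically identifiable for diagonal $C$, then it is not generically identifiable for any positive definite $C$.*

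*Proof.* In (a), the space $\mathbb S_G$ does not change. In (b), we have $\mathbb S_G=\mathbb S$, so $E$ is dependent at every symmetric matrix. ∎

### 4.2 A Degree Condition

The next condition places no restriction on how the 2-cycles meet.

**Theorem 2.** *Suppose that for every node $v$ on a directed 2-cycle, the maximum in-degree and the maximum out-degree of the induced subgraph $G[T(v)]$ sum to at most $|T(v)|$. Then $\mathcal M_{G,C}$ is generically identifiable.*

*Proof sketch.* We reduce to the case $T(v)=V$. If identifiability fails, the proof of Theorem 1 gives a family of kernel vectors of some rank $r$ whose dimension exceeds $rd-r^2/2$. Under the degree condition, the set of all rank-$r$ matrices in $\mathbb R^E$ has dimension at most $rd-r^2/2$. ∎

If some node is an ancestor of all nodes, then $T(v)=V$ for every $v$. It is then enough that all in-degrees and out-degrees are at most $d/2$. This permits about $d^2/4$ reciprocal pairs.

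**Corollary 2.** *Let $d$ be even, and let $G$ be a connected graph in which all in-degrees and out-degrees equal $k$. Then $G$ is generically identifiable if and only if $k\le d/2$.*

*Proof.* Such a graph is strongly connected, so Theorem 2 applies when $k\le d/2$. If $k\ge d/2+1$, then $|E|=kd>\dim\mathbb S$. ∎

### 4.3 Deleting Nodes

Call a pair of distinct nodes a *gap* if they are non-adjacent but have a common ancestor in $G$.

**Theorem 3.** *Suppose that nodes can be deleted one at a time so that each deleted node lies in at least as many gaps as 2-cycles. Both are counted among the nodes present at that step, and gaps always refer to the original graph. If the remaining induced subgraph is empty or generically identifiable, then $\mathcal M_{G,C}$ is generically identifiable.*

*Proof sketch.* Restore the nodes in reverse order, each uncorrelated with those already present. Each gap at the new node gives an equation that removes the ambiguity of one of its 2-cycles. Theorem 1 lets us choose the covariance entries in these equations freely. ∎

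This contains Theorem 1 of Garcez Vicente and Salehkaleybar (2026). Under their assumptions, delete from each 2-cycle the endpoint that is not adjacent to the witness. That endpoint lies in one 2-cycle and forms a gap with the witness. No 2-cycles remain, so the other nodes can be deleted in any order. The witnesses therefore need not be distinct, and their adjacency to the cycle can be replaced by a common ancestor.

## 5 Covariance Ranks and Instruments

The proof of Theorem 1 uses the following fact. For disjoint $A,B\subseteq V$, let $\nu(A,B)$ be the maximum size of a matching in the bipartite graph that joins $a\in A$ to $b\in B$ whenever $b\in T(a)$.

**Proposition 1.** *For generic stable $M$, we have $\operatorname{rank}\Sigma_{AB}=\nu(A,B)$ for all disjoint $A,B\subseteq V$.*

*Proof sketch.* Let the eigenvalues attached to each matched pair approach opposite values. The resulting poles of $\Sigma$ dominate the block and make the matched minor nonzero. ∎

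Garcez Vicente and Salehkaleybar (2026) identify the effects of an observed parent set $P$ by using a disjoint set $Z$ of root instruments. Their method requires $\operatorname{rank}\Sigma_{PZ}=|P|$. When intermediate nodes are present, they give a sufficient condition in terms of disjoint paths and note that it is not necessary. Since a root is its own only ancestor, Proposition 1 gives the exact condition.

**Corollary 3.** *Generically, $\operatorname{rank}\Sigma_{PZ}=|P|$ if and only if the nodes of $P$ can be assigned distinct ancestors in $Z$.*

## 6 Restrictiveness of Theorems 2 and 3

The bound $|T(v)|$ in Theorem 2 cannot be replaced by $|T(v)|+2$. For even $d$, take the edges $i\to i+j \pmod d$ for $0\le j\le d/2$. The maximum degrees sum to $d+2$, and the graph is not generically identifiable by Corollary 2.

Theorem 3 is exact on the following family. Take two complete graphs with all edges reciprocal, on $p\ge q\ge1$ nodes, and join them by one directed edge. *This graph is generically identifiable if and only if $p\le q+1$.*

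If $p\le q+1$, always delete from a currently largest part, keeping the endpoints of the joining edge until the end. Each deleted node has a gap to every remaining node of the other part, so Theorem 3 applies.

If $p\ge q+2$, let $A$ be the larger part and let $\mathbb R^A$ be its coordinate subspace. For every positive definite $S$, the space $\mathbb R^A\cap S\mathbb R^A$ contains independent vectors $x,y$. Then $N=(xy^\top-yx^\top)S^{-1}$ is nonzero, is supported on $A\times A$, and satisfies $L_NS=0$.

For $p=q$, this family has $q(q-1)$ reciprocal pairs but only $2q-2$ non-adjacent pairs at distance two. For large $q$, its identifiability therefore cannot be explained by assigning such a pair to each 2-cycle.

## 7 Conclusion and Future Work

Generic identifiability of the drift depends on the stationary covariance only through its zero pattern. This gives an exact criterion for all directed graphs, and graphical conditions that allow quadratically many reciprocal interactions. Two questions remain open. Theorem 1 is a symbolic rank condition, and we do not have a purely combinatorial formula for $r_G$ on all graphs. We also do not know whether Theorem 2 holds with the bound $|T(v)|+1$.

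# Appendix

## A Proofs

The substitutions $M\mapsto C^{-1/2}MC^{1/2}$ and $S\mapsto C^{-1/2}SC^{-1/2}$ preserve supports and all the ranks above. We therefore assume $C=I$.

### A.1 Proof of Proposition 1

The upper bound holds because $\Sigma\in\mathbb S_G$. For the lower bound, we may assume that $A=\{a_1,\dots,a_n\}$ and $B=\{b_1,\dots,b_n\}$, with $b_k\in T(a_k)$ for each $k$. The matrix $\Sigma=-L_M^{-1}I$ is rational in $M$. It thus suffices to find one $M\in\mathbb R^E$, stable or not, with $L_M$ invertible and $\det\Sigma_{AB}\ne0$.

Choose distinct nonzero reals $\lambda_v$ such that $\lambda_v+\lambda_w=0$ exactly for the pairs $\{a_k,b_k\}$. Near $\operatorname{diag}(\lambda)$, the matrix $M$ has simple real eigenvalues $\mu_v$. By the inverse function theorem, these eigenvalues and the off-diagonal entries form analytic coordinates on $\mathbb R^E$ there.

Let $x_v$ and $y_v$ be analytic right and left eigenvectors with $y_v^\top x_v=1$, both equal to $e_v$ at $\operatorname{diag}(\lambda)$. Whenever $L_M$ is invertible,
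$$\Sigma=-\sum_{v,w}\frac{y_v^\top y_w}{\mu_v+\mu_w}\,x_vx_w^\top .\tag{2}$$

Let $g_k$ be the value of $y_{a_k}^\top y_{b_k}$ at $\mu=\lambda$. It is an analytic function of the off-diagonal entries, and we claim that it is not identically zero. Take directed paths from a common ancestor to $a_k$ and to $b_k$ that share only their source. Give their edges small nonzero coefficients, and set all other off-diagonal entries to zero. Then $M$ is triangular after reordering, and the supports of $y_{a_k}$ and $y_{b_k}$ are exactly the two paths. These meet in one node, so $g_k\ne0$.

We may therefore fix arbitrarily small off-diagonal entries with all $g_k\ne0$. Set $\mu_{a_k}=\lambda_{a_k}-\delta g_k$ for each $k$, and $\mu_v=\lambda_v$ for all other $v$. By (2), as $\delta\to0$,
$$\delta\Sigma\longrightarrow\sum_k\bigl(x_{a_k}x_{b_k}^\top+x_{b_k}x_{a_k}^\top\bigr).$$
The $(A,B)$ block of the limit is close to the identity. Hence $\det\Sigma_{AB}\ne0$ for small $\delta\neq0$. ∎

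### A.2 The Spectrum along a Fiber

A *circuit* of $G$ is a minimal set $F\subseteq E$ that is dependent at $\Sigma(M)$ for generic $M$. For a circuit, the solutions of $L_N\Sigma(M)=0$ supported on $F$ form a line over the field of rational functions in $M$. Let $N(M)$ be a generator with coprime polynomial entries. For generic $M$, its support is exactly $F$.

For stable $M$, the matrix $\tilde N=\Sigma^{-1/2}N\Sigma^{1/2}$ is real and skew-symmetric. So the generic rank of $N(M)$ is an even number $r=2h>0$. Put
$$n=rd-r^2/2=2h(d-h).$$

**Lemma 2.** *For generic $M$, the matrix $N=N(M)$ has the following properties.*

1. *Its nonzero eigenvalues are simple.*
2. *The operator $L_N$ has rank $n$ on $\mathbb S$.*
3. *The polynomial $t\mapsto\det(L_M+tL_N)$ has $n$ distinct complex roots.*

*Proof.* The operator $L_N$ is conjugate to $X\mapsto\tilde NX-X\tilde N$. At a generic $M$, this map kills the symmetric matrices on $\ker\tilde N$. It also kills the orthogonal projections onto the $h$ planes in the normal form of $\tilde N$. Thus
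$$\deg_t\det(L_M+tL_N)\le\operatorname{rank}L_N\le\binom{d+1}2-\binom{d-r+1}2-h=n .$$
These bounds extend from generic $M$ to all $M$, and they show that (3) implies (2). It now suffices to find one stable $M$ at which $N$ has $r$ distinct nonzero eigenvalues and (3) holds. Indeed, both properties are expressed by the nonvanishing of coefficients and discriminants that are polynomial in $M$.

**Sign symmetry.** Let $\Gamma$ be diagonal with entries $\pm1$. Since $\Sigma(\Gamma M\Gamma)=\Gamma\Sigma(M)\Gamma$, the matrix $\Gamma N(\Gamma M\Gamma)\Gamma$ is another generator with coprime entries. It therefore equals $\chi(\Gamma)N(M)$ for a nonzero constant $\chi(\Gamma)$.

The matrix $K(M)=\det(L_M)\,N(M)\Sigma(M)$ is polynomial and skew-symmetric, and it satisfies $K(\Gamma M\Gamma)=\chi(\Gamma)\Gamma K(M)\Gamma$. Hence, for $|R|=2k$, the substitution $M\mapsto\Gamma M\Gamma$ multiplies the Pfaffian $\operatorname{Pf}K_{RR}$ by
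$$\chi(\Gamma)^k\prod_{i\in R}\Gamma_{ii}.$$

Fix the diagonal entries $m_{ii}=-a_i$, with the $a_i$ positive, distinct and generic. Then $K$ still has rank $r$ as a polynomial matrix in the off-diagonal entries. The substitution multiplies each monomial in those entries by a sign. For distinct sets $R,R'$ of equal size, some $\Gamma$ multiplies the two Pfaffians by opposite constants. So these Pfaffians have no monomial in common.

Give each non-loop edge $e$ the coefficient $\varepsilon^{w_e}$, where the $w_e>0$ are linearly independent over $\mathbb Q$. Distinct monomials then have distinct orders in $\varepsilon$. For each $k\le h$, one Pfaffian of size $2k$, indexed by a set $R_k$, therefore dominates all the others as $\varepsilon\downarrow0$.

In this limit $M$ is stable, and $\Sigma$ tends to a positive diagonal matrix. Also, $\tilde N$ is a multiple of $\Sigma^{-1/2}K\Sigma^{-1/2}$. Viewing $\tilde N$ as a bivector, we conclude that the line spanned by $\tilde N^{\wedge k}$ tends to the line spanned by $\bigwedge_{i\in R_k}e_i$.

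**Separation of scales.** Write
$$\tilde N=\sum_{k=1}^h\theta_k\,x_k\wedge y_k,\qquad\theta_1\ge\dots\ge\theta_h>0,$$
where the $x_k,y_k$ are part of an orthonormal basis. Pass to a sequence $\varepsilon\to0$ along which the basis and all ratios $\theta_{k+1}/\theta_k$ converge.

The multivector $\tilde N^{\wedge k}/(k!\,\theta_1\cdots\theta_k)$ has a nonzero limit. This limit is a multiple of $\bigwedge_{i\in R_k}e_i$, so it is decomposable. Contracting it with the limits of $x_1,y_1,\dots,x_{k-1},y_{k-1}$ gives, up to sign,
$$\lim\sum_{j\ge k}(\theta_j/\theta_k)\,x_j\wedge y_j .$$
This bivector must also be decomposable. Hence $\theta_{k+1}/\theta_k\to0$ for each $k<h$, which gives the $r$ distinct nonzero eigenvalues.

It also follows that the span of $x_1,y_1,\dots,x_k,y_k$ tends to the coordinate subspace on $R_k$. The sets $R_k$ are thus nested, and we relabel so that $R_k=\{1,\dots,2k\}$. The orthogonal matrix formed by our basis then has a block diagonal limit. Multiplying by the inverse of this limit gives an orthogonal matrix that tends to $I$ and puts $\tilde N$ in normal form. Consequently, $M+tN$ is similar to
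$$-\operatorname{diag}(a)+o(1)+t\operatorname{diag}(\pm\theta_1J,\dots,\pm\theta_hJ,0),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\tag{3}$$
where the $o(1)$ term does not depend on $t$.

**Counting roots.** Fix $k\le h$ and put $t=\tau/\theta_k$. Let $\tau$ range over a compact subset of $\mathbb C\setminus\{0\}$ and $\lambda$ over a compact subset of $\mathbb C$. Subtract (3) from $\lambda I$. The leading block of size $2k-2$ has an inverse that tends uniformly to zero. The determinant of its Schur complement is therefore holomorphic and tends uniformly to
$$f(\lambda,\tau)=\bigl((\lambda+a_{2k-1})(\lambda+a_{2k})+\tau^2\bigr)\prod_{j>2k}(\lambda+a_j).$$
The zeros in $\lambda$ of that determinant are eigenvalues of $M+tN$.

For $b\in\{0\}\cup\{a_j:j>2k\}$, consider the two values
$$\tau_0=\pm i\sqrt{(b+a_{2k-1})(b+a_{2k})}.$$
At $\tau_0$, the quadratic factor has roots $b$ and $-b-a_{2k-1}-a_{2k}$. Thus $b$ is a simple zero of $f(\cdot,\tau_0)$, and it moves nontrivially with $\tau$. If $b>0$, then $-b$ is also a simple zero, and it does not move.

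For small $\varepsilon$, these zeros give eigenvalues of $M+tN$ that are holomorphic in $\tau$ near $\tau_0$ and converge uniformly there. By Hurwitz's theorem, their sum vanishes at a point tending to $\tau_0$. If $b=0$, the single eigenvalue vanishes at such a point. In both cases $L_{M+tN}$ is singular there.

This gives $2(d-2k+1)$ distinct roots of order $1/\theta_k$. Roots for different $k$ have different orders. The total is $\sum_{k=1}^h2(d-2k+1)=n$. ∎

### A.3 Proof of Theorem 1

Fix a circuit $F$ and a generic stable $M$, and write $N=N(M)$ and $\Sigma=\Sigma(M)$. Let
$$\mathcal W=\{L_P\Sigma:P\in\mathbb R^E\}.$$
The derivative of $\Sigma$ in direction $P$ is $\partial_P\Sigma=-L_M^{-1}L_P\Sigma$. So the image of the differential is $\mathcal U=L_M^{-1}\mathcal W\subseteq\mathbb S_G$. Differentiating $L_{N(M)}\Sigma(M)=0$ gives
$$L_N(\partial_P\Sigma)=-L_{\partial_PN}\Sigma .\tag{4}$$

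**Lemma 3.** *For generic $M$, we have $\mathbb S_G=\mathcal U+(\ker L_N\cap\mathbb S_G)$.*

*Proof.* We complexify all spaces and put $\Phi=L_M^{-1}L_N$. By Lemma 2, $\Phi$ has rank $n$ and $n$ distinct nonzero eigenvalues. It is therefore diagonalizable, and its nonzero eigenvalues are simple. Since $\Phi$ preserves $\mathbb S_G$, it suffices to show that every eigenvector in $\mathbb S_G$ with nonzero eigenvalue lies in $\mathcal U$.

**A larger invariant subspace.** Let $\mathcal D$ be the space of diagonal matrices, and put $\mathcal U'=\mathcal U+\{L_\Delta\Sigma:\Delta\in\mathcal D\}$. The identity $L_PL_{P'}-L_{P'}L_P=L_{[P,P']}$ gives
$$L_ML_\Delta\Sigma=-2\Delta+L_{[M,\Delta]}\Sigma,\qquad L_NL_\Delta\Sigma=L_{[N,\Delta]}\Sigma .$$
Both commutators are supported on $E$. Together with (4), this yields
$$L_M\mathcal U'=\mathcal W+\mathcal D,\qquad\Phi\,\mathcal U'\subseteq\mathcal U .$$

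Let $X\in\mathbb S_G$ be an eigenvector with eigenvalue $-1/t$. If $X\in\mathcal U'$, then $X=-t\Phi X\in\mathcal U$, as required. Suppose instead that $X\notin\mathcal U'$.

**A matrix of rank at most two.** Let $\psi$ be the linear functional on $\mathbb S$ with $\psi(X)=1$ that vanishes on all other eigenspaces of $\Phi$. The invariant space $\mathcal U'$ is spanned by eigenvectors with other eigenvalues, so $\psi$ vanishes on it.

Define a complex symmetric matrix $Q$ by $\operatorname{tr}(QY)=\psi(L_M^{-1}Y)$ for all symmetric $Y$. Then $Q$ annihilates $\mathcal W+\mathcal D$. It does not annihilate $\mathbb S_G$, because $\operatorname{tr}(Q\,L_MX)=1$.

Put $M_t=M+tN$. The matrix $Q$ also annihilates the image of $L_{M_t}=L_M(1+t\Phi)$. This means that
$$M_t^\top Q+QM_t=0 .$$
That image has codimension one, so the symmetric solutions of this equation form a line.

Since $L_{M_t}$ is singular, $M_t^\top$ has eigenvectors $u,w$ whose eigenvalues sum to zero. Here $u=w$ is allowed. The nonzero matrix $uw^\top+wu^\top$ solves the same equation. After rescaling $u$, we have $Q=uw^\top+wu^\top$.

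**The contradiction.** Let $A$ and $B$ be the supports of $u$ and $w$. They are disjoint because $Q$ annihilates $\mathcal D$. Since $G$ has all self-loops and $Q$ annihilates $\mathcal W$,
$$0=(Q\Sigma)_{ii}=u_i(\Sigma w)_i+w_i(\Sigma u)_i\qquad\text{for all }i .$$
Hence $\Sigma_{AB}w_B=0$ and $u_A^\top\Sigma_{AB}=0$. These null vectors have no zero entries. So deleting any one row or column of $\Sigma_{AB}$ leaves its rank unchanged.

Suppose that $\nu(A,B)>0$. By König's theorem, deleting a node of a minimum vertex cover lowers the matching number. By Proposition 1, it also lowers the rank, which we have just excluded. Thus $\nu(A,B)=0$. It follows that $\operatorname{tr}(QY)=2u^\top Yw=0$ for all $Y\in\mathbb S_G$, a contradiction. ∎

**Completing the proof.** Take a small neighborhood of a generic stable $M_0$ on which Lemmas 2 and 3 hold and $N(M)$ has support $F$. We may also assume that $\ker L_{N(M)}\cap\mathbb S_G$ has constant dimension there. These kernels then form a smooth vector bundle.

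By Lemma 3, the map $(M,X)\mapsto\Sigma(M)+X$ from this bundle to $\mathbb S_G$ is a submersion at $(M_0,0)$. Its image therefore contains a nonempty open set $\Omega\subseteq\mathbb S_G$ of positive definite matrices. By construction,
$$\text{each }S\in\Omega\text{ satisfies }L_{N(M)}S=0\text{ for some }M\text{ in this neighborhood.}\tag{5}$$
So $F$ is dependent on $\Omega$. Dependence is the vanishing of minors, and hence $F$ is dependent on all of $\mathbb S_G$.

Every set that is dependent at a generic point of the model contains a circuit, so it is dependent on all of $\mathbb S_G$. The converse holds because $\mathcal M_{G,C}\subseteq\mathbb S_G$. The two rank functions therefore have the same independent sets, and they are equal.

Statements 1 and 3 now follow from (1) and the definition of $H$. Statement 2 follows from $\dim\mathcal U=\operatorname{rk}_\Sigma(E)$. ∎

### A.4 Sparse Matrices of Low Rank

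**Lemma 4.** *Fix a set of positions in a $d\times d$ matrix, with at most $\alpha$ in each row and at most $\beta$ in each column. The real matrices of rank $r$ supported on these positions form a semialgebraic set of dimension at most*
$$(\alpha+\beta)r-\max(\alpha,\beta)\,r^2/d .$$

*Proof.* By transposition, it suffices to prove the bound $\alpha r+\beta r(1-r/d)$. Partition the matrices according to which minors vanish, and fix one part. The ranks of all submatrices are constant on it. Let $\rho(X)$ denote the rank of the rows in $X$.

**Layers of rows.** Build a chain $\emptyset=X_0\subsetneq\dots\subsetneq X_s=V$ as follows. Given $X_{k-1}$, choose $X_k$ to minimize $\ell_k=r_k/n_k$, where
$$r_k=\rho(X_k)-\rho(X_{k-1}),\qquad n_k=|X_k\setminus X_{k-1}| .$$
Call $X_k\setminus X_{k-1}$ the $k$th layer. Minimality gives $\ell_1\le\dots\le\ell_s\le1$. It also gives
$$\rho(X_{k-1}\cup Y)-\rho(X_{k-1})\ge\ell_k|Y|\tag{6}$$
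for every subset $Y$ of the $k$th layer.

Choose nested column sets $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_s$, with $J_k$ a column basis for the rows $X_k$. Thus $|J_k\setminus J_{k-1}|=r_k$. For a row $i$ in layer $k$, let $c_i$ be the number of its allowed positions in the columns $J_k$.

**Selecting a row basis.** Scan the layers in order. Within a layer, scan the rows in decreasing order of $c_i$. Select a row if it is independent of those already selected.

By (6), for every threshold $c\ge1$, at least a fraction $\ell_k$ of the rows in layer $k$ with $c_i\ge c$ are selected. Summing over $c$ shows that the unselected rows carry at most a fraction $1-\ell_k$ of the sum of the $c_i$ in that layer.

**Counting coordinates.** An unselected row in layer $k$ lies in the span of the selected rows of $X_k$. On this span, restriction to the columns $J_k$ is injective. A matrix in our part is therefore determined by its $r$ selected rows, together with $c_i$ entries from each unselected row $i$. So the dimension of the part is at most
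$$\alpha r+\sum_k(1-\ell_k)\sum_{i\in X_k\setminus X_{k-1}}c_i .$$

A column of $J_k\setminus J_{k-1}$ contributes to at most $\beta$ of the numbers $c_i$. All of these belong to layers $k$ or later, where the factor is at most $1-\ell_k$. The double sum is thus at most
$$\beta\sum_kr_k(1-\ell_k)=\beta\Bigl(r-\sum_k\frac{r_k^2}{n_k}\Bigr)\le\beta\Bigl(r-\frac{r^2}{d}\Bigr),$$
by the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Theorem 2

Suppose that the model is not generically identifiable, and let $F$ be a circuit. By (5), we can choose a positive definite $S\in\Omega$ and $N=N(M)$ with $L_NS=0$. The matrix $N$ has support $F$ and simple nonzero eigenvalues. Since $\Omega$ is open, we may also assume that every submatrix of $S$ has its maximum rank over $\mathbb S_G$.

**Restricting a kernel vector.** If $A$ is closed under ancestors, then $N_{A,A^c}=0$, and so $L_{N_{AA}}S_{AA}=0$. If $Y$ is closed under descendants, the $(Y,Y)$ block of $S^{-1}N+N^\top S^{-1}=0$ gives
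$$L_{N_{YY}}S^Y=0,\qquad S^Y=\bigl((S^{-1})_{YY}\bigr)^{-1}.\tag{7}$$
Every principal block of $N$ obtained by a sequence of such restrictions is therefore similar to a real skew-symmetric matrix. This includes $N_{BB}$ for each strongly connected component $B$.

Call $B$ *active* if $N_{BB}\ne0$. An active component has $\operatorname{tr}(N_{BB}^2)<0$, so it contains a 2-cycle. The spectrum of $N$ is the union of the spectra of the blocks $N_{BB}$. Since $N$ is not nilpotent, some component is active.

**Active components with a common ancestor are comparable.** Suppose that $B$ and $B'$ are active and have a common ancestor, but neither is an ancestor of the other. Put $A=\operatorname{An}(B)$ and $A'=\operatorname{An}(B')$. Then $B\cap A'=B'\cap A=\emptyset$.

Let $\mu\ne0$ be an eigenvalue of $N_{BB}$, so that $-\mu$ is one as well. There is a nonzero vector $x$ supported on $A$ with $N^\top x=\mu x$. Since $\mu$ is simple, it is not an eigenvalue of the block on $A\setminus B$. Hence $x_B\ne0$.

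From $L_NS=0$ we get $N(Sx)=-\mu Sx$, and therefore $N_{A'A'}(Sx)_{A'}=-\mu(Sx)_{A'}$. By simplicity, $-\mu$ is not an eigenvalue of $N_{A'A'}$. Thus $S_{A'A}x_A=0$. Exchanging the roles of $B$ and $B'$ gives a vector $x'$ supported on $A'$, with $x'_{B'}\ne0$ and $(x'_{A'})^\top S_{A'A}=0$.

The block $S_{A'A}$ has maximum rank over $\mathbb S_G$. This forces $x'^\top Xx=0$ for all $X\in\mathbb S_G$, since otherwise the same block of $S+\varepsilon X$ would have larger rank for small $\varepsilon\ne0$. Choose $i\in B'$ and $j\in B$ with $x'_ix_j\ne0$. Then $X=e_ie_j^\top+e_je_i^\top$ lies in $\mathbb S_G$, and $x'^\top Xx=x'_ix_j\ne0$. This is a contradiction.

**Reduction to one set $T(v)$.** Choose an active component $B$ with no other active component among its ancestors. Let $v\in B$ lie on a 2-cycle, and put $Y=T(v)$. The set $Y$ is closed under descendants. By the preceding step, all its active components lie in $\operatorname{De}(B)$.

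The set $A=Y\setminus\operatorname{De}(B)$ is closed under ancestors in $G[Y]$ and contains no active component. So $N_{AA}$ is nilpotent and similar to a skew-symmetric matrix, which forces $N_{AA}=0$. Let $F_Y$ be the nonempty set of edges of $F$ inside $Y$. We have shown that every edge of $F_Y$ points into $\operatorname{De}(B)$.

By (5) and (7), $F_Y$ is dependent at $S^Y$ for every $S\in\Omega$. Since $S^Y$ is rational in $S$, the same holds for every positive definite $S\in\mathbb S_G$. Take $S=\Sigma'\oplus I$, where $\Sigma'$ is any covariance in the model of $G[Y]$. Then $S^Y=\Sigma'$, so $F_Y$ contains a circuit of $G[Y]$.

Within $G[Y]$, every node of $\operatorname{De}(B)$ has a common ancestor with every node. Indeed, a common ancestor of $v$ and another node has all its descendants in $Y$.

Replace $G$ by $G[Y]$ and $F$ by this new circuit, and redefine $d$, $N$, $r$ and $n$ accordingly. The maximum in-degree $\alpha$ and maximum out-degree $\beta$ now satisfy $\alpha+\beta\le d$. Moreover, every nonzero row of $N$ is indexed by a node $i$ with $T(i)=V$.

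**Counting dimensions.** The last property gives $L_N\mathbb S\subseteq\mathbb S_G$. Since $L_N$ is diagonalizable over $\mathbb C$,
$$L_N\mathbb S=L_N^2\mathbb S\subseteq L_N\mathbb S_G .$$
By Lemmas 2 and 3, the space $L_N\mathcal U=L_N\mathbb S_G$ therefore has dimension $n=rd-r^2/2$.

Consider the space
$$\mathcal N=\mathbb RN+\{\partial_PN:P\in\mathbb R^E\}.$$
By (4), the linear map $P'\mapsto L_{P'}\Sigma$ sends $\mathcal N$ onto $L_N\mathcal U$. It also kills $N\ne0$. Hence $\dim\mathcal N\ge n+1$.

Now $\mathcal N$ is the image of the differential of $(s,M)\mapsto sN(M)$ at $s=1$ and a generic $M$. Near such a point, this map takes values in the rank-$r$ matrices of $\mathbb R^E$. These matrices therefore form a set of dimension at least $n+1$.

Increase $\alpha$ if necessary so that $\alpha+\beta=d$. Then $\max(\alpha,\beta)\ge d/2$, and Lemma 4 bounds the same dimension by $rd-r^2/2=n$. This contradiction proves the theorem. ∎

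### A.6 Proof of Theorem 3

Call $Y\subseteq V$ *good* if, for some $S\in\mathbb S_G$, the edges of $G[Y]$ are not dependent at $S_{YY}$. The same then holds for generic $S\in\mathbb S_G$. The set left after all deletions is good, because covariances of the induced model extend by an identity block to elements of $\mathbb S_G$. By Theorem 1, it suffices to show that $V$ is good.

Suppose that $Y$ is good, and that $v\notin Y$ lies in at least as many gaps as 2-cycles within $Y\cup\{v\}$. We show that $Y\cup\{v\}$ is good.

Let $P$ be the set of parents of $v$ in $Y$, and let $R$ be the set of nodes of $Y$ that are not children of $v$. The nodes $i\in P\setminus R$ are exactly those that form a 2-cycle with $v$. Assign to them distinct nodes $g(i)\in Y$ such that $\{v,g(i)\}$ is a gap. Then $g(i)\in R\setminus P$. Also $g(i)\in T(i)$, because $v\to i$. Thus
$$S^0=I+\sum_{i\in P\setminus R}\bigl(e_ie_{g(i)}^\top+e_{g(i)}e_i^\top\bigr)$$
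lies in $\mathbb S_G$. Its submatrix with columns $P$ and rows $(P\cap R)\cup g(P\setminus R)$ is a permutation matrix. Hence $S_{RP}$ has full column rank for generic $S\in\mathbb S_G$.

Choose such an $S$ that also witnesses that $Y$ is good. Replace its row and column $v$ by those of the identity, which keeps it in $\mathbb S_G$. Consider a kernel vector on $Y\cup\{v\}$,
$$N=\begin{pmatrix}N'&y\\x^\top&c\end{pmatrix}.$$
Here $x$ is supported on $P$, and $y$ vanishes on $R$. The kernel equations are
$$L_{N'}S_{YY}=0,\qquad S_{YY}x+y=0,\qquad c=0 .$$
The first gives $N'=0$. The rows $R$ of the second give $S_{RP}x_P=0$, so $x=0$ and then $y=0$. Thus $Y\cup\{v\}$ is good. Restoring the deleted nodes in reverse order shows that $V$ is good. ∎
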